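# Entry-wise stability of principal component pursuit with point-wise error constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Error bounds for every row and every entry are proved for principal component pursuit with point-wise noise tolerances. The noise is adversarial, most entries may be missing, and a constant fraction of the observations may be corrupted. Let $\kappa=\mu r/(np)$, where $n$ is the dimension, $r$ the rank, $\mu$ the incoherence and $p$ the sampling rate. With a suitable weight on the sparse term, the error in an entry is at most of order $\kappa$ times the tolerance summed over its row and column, plus $\kappa^2$ times the total tolerance. No estimator can improve the order of these two coefficients. For constant $p$, the noise is therefore amplified by $O(\mu r)$ in Frobenius norm and by $O((\mu r)^2)$ in maximum norm, whatever the dimension and the singular values. For the customary weight, the factor $n^2$ in the stability theorem of Paffenroth *et al.* is removed, but an example shows that this weight can amplify the noise in one entry by a factor of order $n$.**

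***Index Terms*—Robust principal component analysis, matrix completion, entry-wise error, adversarial noise, anomaly detection.**

## I. Introduction

We give entry-by-entry guarantees for the convex program that Paffenroth *et al.* [1] proposed for finding anomalies in sensor networks. The program splits a partly observed $n\times n$ matrix into a low-rank background and a sparse anomaly matrix. Each measurement has its own noise tolerance.

Theorem 2.1 of [1] bounds the Frobenius error by $Cn\delta$, where $\delta$ is the sum of all tolerances. When every tolerance equals $\varepsilon$, this is $Cn^3\varepsilon$. The bound also does not say *where* the error lies. For detection one needs to know that each recovered entry is accurate, and that one poor sensor cannot spoil the estimates at the others.

Exact recovery by Principal Component Pursuit (PCP) goes back to [2], [3], and was extended to small sampling rates in [4]. For a Frobenius noise constraint, Zhou *et al.* [5] proved an amplification factor $O(n)$, and Wong and Lee [6] state a factor $O(\sqrt n)$ at constant sampling rate. A similar dimension factor occurs in matrix completion [7], where it reflects the geometry of the descent cone [8]. Hsu, Kakade and Zhang [9] bound the total $\ell_1$ error under full observation and deterministic sparsity conditions.

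Two earlier entry-wise results are close to ours. Chen *et al.* [10] treat a penalized convex program. They assume independent centered noise, random outlier signs, a vanishing outlier fraction, and conditions on the condition number and signal strength. Netrapalli *et al.* [11] allow deterministic noise in a nonconvex algorithm. They require full observation, an outlier fraction $O(1/(\mu r))$ per row and column, and noise that is small relative to the least nonzero singular value.

Our main contribution is a local stability theorem for the program of [1] that needs none of these extra assumptions, together with matching lower bounds. The new step is a row-by-row use of the optimality conditions, which bounds the error in a row through the errors in the columns observed in that row. A preliminary step obtains a dual certificate from an $\ell_1$ sampling inequality by convex duality. Gong, Lai and Ma [12] use this device on the tangent space for a nonconvex problem, and we prove the version that we need.

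Section II states the model and the upper bounds. Section III compares them with earlier work and proves the lower bounds. Section IV concludes, and the appendix proves the upper bounds.

## II. Methods, Assumptions, and Procedures

### A. Background and Model

The norms $\|\cdot\|_*$, $\|\cdot\|$ and $\|\cdot\|_F$ are the nuclear, spectral and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entry-wise. For vectors, $\|\cdot\|$ is Euclidean. We write $H_i$ for row $i$ of $H$, $H^j$ for column $j$, $J$ for the all-ones matrix, and $\preceq$ for entry-wise comparison. The projection $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The letters $C,c$ denote positive numerical constants that may change from line to line.

Let $n\ge3$. Fix $L_0\in\mathbb R^{n\times n}$ of rank $r\ge1$ that is $\mu$-incoherent in the sense of [1], recalled in Definition A.1. Independently for each entry, the entry belongs to the observed set $\Omega$ with probability $p$. If observed, it belongs to the corrupted set $\Psi\subseteq\Omega$ with probability $\rho$. The clean set is $\Gamma:=\Omega\setminus\Psi$. The data are
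$$\mathcal P_\Omega(M)=\mathcal P_\Omega(L_0+S_0+Z_0).$$

Call $(S_0,\epsilon,Z_0)$ *admissible* if $S_0':=\mathcal P_\Omega(S_0)$ is supported in $\Psi$ and $|\mathcal P_\Omega(Z_0)|\preceq\epsilon$. All three matrices may depend on $L_0$, $\Omega$ and $\Psi$. We study the program of [1]:

[PCP with Entry-wise Constraints]
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad|\mathcal P_\Omega(M-L-S)|\preceq\epsilon.\tag{1}$$

Tolerances outside $\Omega$ play no role, so we set them to zero. Define
$$\delta_i:=\sum_j\epsilon_{ij},\qquad\delta^j:=\sum_i\epsilon_{ij},\qquad\delta:=\|\epsilon\|_1,\qquad\kappa:=\frac{\mu r}{np},\qquad\theta:=\lambda^2np.$$

### B. Local Stability

**Theorem 2.1 (Strengthening of Theorem 2.1 in [1]):** There are numerical constants $c_0,C>0$ with the following property. Suppose that $\kappa\log n\le c_0$ and $\rho\le c_0$. With probability at least $1-n^{-10}$, simultaneously for all weights
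$$\lambda_*:=\frac{\sqrt{\mu r/c_0}}{np}\ \le\ \lambda\ \le\ \frac1{\sqrt{np}},\tag{2}$$
all admissible $(S_0,\epsilon,Z_0)$, and all minimizers $(\hat L,\hat S)$ of (1), the error $H:=\hat L-L_0$ satisfies, for all $i,j$,
$$|H_{ij}|\le C(\kappa+\lambda)\,(\delta_i+\delta^j+\theta\delta),\tag{3}$$
$$p\|H_i\|_1\le C(\delta_i+\theta\delta),\qquad p\|H^j\|_1\le C(\delta^j+\theta\delta),\tag{4}$$
$$p\|H\|_1+\sqrt{p/\kappa}\,\|H\|_F+\|\hat S-S_0'\|_1\le C\delta.\tag{5}$$
In particular, for $\lambda=\lambda_*$ we have $\theta=\kappa/c_0$ and
$$|\hat L_{ij}-(L_0)_{ij}|\le C\kappa\,(\delta_i+\delta^j)+C\kappa^2\delta.\tag{6}$$

*Proof:* See the appendix. ■

By (6), a tolerance affects its own row and column with weight $O(\kappa)$, and every other entry with weight only $O(\kappa^2)$. Since $\mu$ may be any valid incoherence bound, an upper bound on $\mu r$ suffices for choosing $\lambda_*$.

### C. Dimension-Free Bounds and Detection

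**Theorem 2.2 (Dimension-free amplification):** On the event of Theorem 2.1, take $\lambda=\lambda_*$. Then
$$\|H\|_\infty\le\frac{C(\mu r)^2}{p}\|\epsilon\|_\infty,\qquad\|H\|_F\le\frac{C\mu r}{p}\|\epsilon\|_F.\tag{7}$$
For small sampling rates, the dependence on $p$ improves to
$$\|H\|_F\le\frac{C\mu r}{\sqrt p}\|\epsilon\|_F\qquad\text{if }np\ge C(\mu r)^2,\tag{8}$$
$$\|H\|_\infty\le(C\mu r)^{k+1}\|\epsilon\|_\infty\qquad\text{for every integer }k\text{ with }(np)^k\ge n^2.\tag{9}$$

*Proof:* See the appendix. ■

Thus, if $\mu r$ is bounded and $p\ge n^{-1+\gamma}$ for a fixed $\gamma>0$, every entry is recovered to within a constant multiple of the noise level. This includes the missing and corrupted entries.

**Corollary 2.3 (Detection):** Let $t_{ij}$ be $2\epsilon_{ij}$ plus any applicable bound on $|H_{ij}|$ above. Flag $(i,j)\in\Omega$ when $|\hat S_{ij}|>t_{ij}$. On the event of Theorem 2.1 there are no false alarms, and every observed anomaly with $|(S_0)_{ij}|>2t_{ij}$ is flagged.

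*Proof:* Both $(\hat L,\hat S)$ and $(L_0,S_0')$ are feasible. Hence $|\hat S_{ij}-(S_0)_{ij}|\le2\epsilon_{ij}+|H_{ij}|\le t_{ij}$ on $\Omega$. ■

## III. Results and Discussion

### A. Comparison with Earlier Bounds

The setting of [1] has $\lambda=1/\sqrt n$, $\mu r\le\rho_rn/\log^2n$, and small constant fractions of missing and corrupted entries. There $\theta=p\ge1/2$, so our hypotheses hold when the constants of [1] are small.

Independent uniform sets of prescribed sizes are obtained by conditioning Bernoulli sets on their cardinalities. A binomial variable with $n^2$ trials and integer mean equals that mean with probability at least $1/(n^2+1)$. In the uniform model our failure probability is therefore at most $2n^{-6}$. For the unchanged program of [1], (5) gives
$$\|\hat L-L_0\|_F^2\le C\,\frac{\mu r}{n}\,\delta^2,\qquad\|\hat S-S_0'\|_F^2\le C\delta^2,$$
in place of $Cn^2\delta^2$.

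For constant $p$, bounded $\mu r$ and constant tolerance $\varepsilon$, the orders of the bounds for constrained PCP under adversarial noise are as follows.

| Result | $\Vert\hat L-L_0\Vert_F$ | Separate entry-wise bound |
|---|---|---|
| Paffenroth *et al.* [1] | $n^3\varepsilon$ | none |
| Zhou *et al.* [5] | $n^2\varepsilon$ | none |
| Wong and Lee [6], as quoted in [10] | $n^{3/2}\varepsilon$ | none |
| Theorem 2.2 | $n\varepsilon$ | $\varepsilon$ |

Our results also cover the Frobenius constraint of [5], [6]. The proofs use only two facts about $(\hat L,\hat S)$. It minimizes the objective among pairs with the same $\mathcal P_\Omega(L+S)$, and $R:=\mathcal P_\Omega(\hat L+\hat S-L_0-S_0)$ satisfies $|R|\preceq2\epsilon$. Taking $\epsilon=|R|/2$ shows that, for $\lambda=\lambda_*$, the Frobenius bounds in (7) and (8) hold with $\|\epsilon\|_F$ replaced by the constraint radius, whenever the truth is feasible.

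Some earlier bounds remain better in their own regimes. The factor $\sqrt n$ stated in [6] is smaller than $\mu r$ when $\mu r\gg\sqrt n$. Under the assumptions of [11], the entry-wise factor for that algorithm is linear in $\mu r$. For random noise, [10] exploits cancellation that adversarial noise does not offer.

### B. Optimality of the Coefficients

An *estimator* $(\tilde L,\tilde S)$ is any measurable function of $(\Omega,\Psi,\epsilon,\mathcal P_\Omega M)$, so it may even know the corrupted positions. Say that it *guarantees* an inequality if, for each $\mu$-incoherent $L_0$ of rank $r$, with probability at least $3/4$ the inequality holds for all admissible triples and all indices. Put $\tilde H:=\tilde L-L_0$. Let $\tau:=1-p(1-\rho)$ be the probability that an entry is missing or corrupted.

**Theorem 3.1 (Lower bounds):** Let $r\ge2$, $\mu\ge100$, $\kappa\log n\le c_0$ and $\tau\ge10\mu r/n$. For any estimator and any $\alpha,\beta\ge0$:

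(a) A guarantee $|\tilde H_{ij}|\le\alpha(\delta_i+\delta^j)+\beta\delta$ forces $\beta\ge c\kappa^2$ and $\alpha+\beta\ge c\kappa$.

(b) A guarantee $p\|\tilde H_i\|_1\le\alpha\delta_i+\beta\delta$ forces $\beta\ge c\tau\kappa$ and $\alpha+\beta\ge c$.

(c) A guarantee $\|\tilde H\|_F\le\alpha\delta$ forces $\alpha\ge c\sqrt{\kappa/p}$.

(d) If $\rho pn^2\ge1$, a guarantee $\|\tilde S-S_0'\|_F\le\alpha\delta$ forces $\alpha\ge1$.

Thus (6) and the Frobenius bounds that follow from (5) are optimal up to numerical constants. So is (4) at $\lambda_*$ when $\tau$ is bounded below.

*Proof:* We first build a family of incoherent matrices. Let $m:=\lceil6n/(\mu r)\rceil$, so that $6/\kappa\le mp\le7/\kappa$ and $m<n/4$. Let $I:=\{1,\dots,m\}$, and let $I'$ consist of the next $\lfloor n/4\rfloor$ indices. Let $u,u'$ be the indicator vectors of $I,I'$, scaled to unit length.

Put $L^\circ:=uu'^T+u'u^T+L'$, where $L'=0$ if $r=2$. If $r>2$, then $L'$ is a diagonal block on the remaining indices. It is the Kronecker product of the orthogonal cosine-transform matrix of order $r-2$, whose entries are at most $\sqrt{2/(r-2)}$ in modulus, with the $s\times s$ matrix of entries $1/s$. Here $s:=\lfloor n/(2r)\rfloor\ge n/(4r)$.

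The matrix $L^\circ$ has $r$ nonzero singular values, all equal to one. The squared row norms of its singular vector matrices are at most $\max(1/m,5/n,4r/n)$. Its entries are at most $\max(\sqrt{5\mu r/6},\sqrt{96r})/n$ in modulus. It is therefore $\mu$-incoherent with strict inequalities.

For $f,g$ supported on $I$, the matrix
$$L(f,g):=L^\circ+f\mathbf 1_I^T+\mathbf 1_Ig^T$$
has rank at most $r$. By continuity there is $h>0$ such that it has rank $r$ and is $\mu$-incoherent for all $(f,g)\in[-h,h]^{2m}$.

Draw $(f,g)$ uniformly from this cube, independently of $(\Omega,\Psi)$. Put $t:=h/(10m)$, and let $\xi,\zeta\in\{0,\pm1\}^I$ be functions of $\Gamma$. Shifting $(f,g)$ by $t(\xi,\zeta)$ changes the joint law of $(f,g,\Omega,\Psi)$ by at most $mt/h=1/10$ in total variation. With probability at least $0.4$, the guaranteed inequality thus holds both for $L:=L(f,g)$ and for $L+\Delta$, where
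$$\Delta:=t(\xi\mathbf 1_I^T+\mathbf 1_I\zeta^T).$$

Take $\epsilon:=|\mathcal P_\Gamma\Delta|$. The choices $(L_0,S_0,Z_0)=(L+\Delta,0,0)$ and $(L,\mathcal P_\Psi\Delta,\mathcal P_\Gamma\Delta)$ are admissible and give the same data. So $\Delta$ satisfies the guaranteed inequality with its right side doubled.

By Chernoff's bound, outside probability $0.01$, each row and column of $I\times I$ has at most $2mp$ observed entries, and the set $\mathcal J:=\{j\in I:(1,j)\in\Gamma\}$ satisfies $|I\setminus\mathcal J|\ge\tau m/2$. We use two shifts.

*Case 1:* $\xi=e_1$, $\zeta=0$. Here $\Delta=te_1\mathbf 1_I^T$ and $\delta\le2tmp$, while $\Delta_{11}=t$, $\|\Delta_1\|_1=tm$ and $\|\Delta\|_F=t\sqrt m$. This gives the bounds on $\alpha+\beta$ in (a) and (b), and it gives (c).

*Case 2:* $\xi=e_1$, $\zeta=-\mathbf 1_{\mathcal J}$. The first row of $\Delta$ is $t\mathbf 1_{I\setminus\mathcal J}^T$, so $\delta_1=0$. For $j\in I\setminus\mathcal J$ we have $\delta^j=0$ and $\Delta_{1j}=t$. Also $\delta\le t(2mp)^2$, because $\epsilon$ is supported in $I\times\mathcal J$. Hence $t\le8\beta t(mp)^2$ in (a), and $pt\tau m/2\le8\beta t(mp)^2$ in (b). These are the bounds on $\beta$.

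For (d), the set $\Psi$ contains some $(i,j)$ with probability at least $1-1/e$. With $\epsilon=e_ie_j^T$, the two choices $S_0=-Z_0=\pm e_ie_j^T$ give the same data. ■

### C. Choosing the Weight

The customary weight $1/\sqrt n$ cannot give a dimension-free entry-wise bound, even when $\mu=r=1$.

**Proposition 3.2:** Let $p=1$, fix $\rho\in(0,c_0]$, and let $L_0=\epsilon=\varepsilon J$ with $\varepsilon>0$. With probability tending to one as $n\to\infty$, for every $\lambda\in(4/(\rho^2n),1/\sqrt n\,]$ there are admissible $S_0,Z_0$ for which (1) has a unique minimizer and
$$\|\hat L-L_0\|_\infty\ge(c\rho^8\lambda^2n^2-1)\,\varepsilon.$$

*Proof:* Pick $(a,b)\in\Psi$. Let $\mathcal R:=\{i\ne a:(i,b)\in\Psi\}$ and $\mathcal C:=\{j\ne b:(a,j)\in\Psi\}$. Let $E$ be the indicator matrix of $\Psi\cap(\mathcal R\times\mathcal C)$. By Chernoff's bound and a union bound over $(a,b)$, with probability tending to one both sets have size at least $\rho n/2$, and $E$ has density at least $\rho/2$ in $\mathcal R\times\mathcal C$. Hence $\|E\|\ge\rho^2n/4$. Consider
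$$Y:=sE+\tfrac\lambda2\left(e_a\mathbf 1_{\mathcal C}^T+\mathbf 1_{\mathcal R}e_b^T\right).$$
Its norm is at most $1/2$ at $s=0$, so some $s\in(0,4/(\rho^2n)]$ gives $\|Y\|=1$. For this $s$ we have $\|Y\|_\infty<\lambda$.

The bipartite support graph of $Y$ is connected apart from isolated vertices. By the Perron–Frobenius theorem, the top singular value is simple. Its unit singular vectors $u,v$ can be taken nonnegative, and are supported on $\mathcal R\cup\{a\}$ and $\mathcal C\cup\{b\}$.

Put $\gamma:=5/\rho^2$. The equations $u=Yv$ and $v=Y^Tu$ show that $u_a,v_b\le1/2$, and that all other coordinates are at most $s\sqrt n+\lambda/2\le\gamma/\sqrt n$. Therefore
$$u_a=\frac\lambda2\sum_{j\in\mathcal C}v_j\ge\frac{\lambda\sqrt n}{2\gamma}\sum_{j\in\mathcal C}v_j^2\ge\frac{3\lambda\sqrt n}{8\gamma},$$
and the same holds for $v_b$.

Let $L^\sharp:=\varepsilon n\gamma^{-2}uv^T$ and $M:=L^\sharp+\varepsilon\operatorname{sgn}(Y)$. On $\Gamma$ the entries of $M$ lie in $[0,\varepsilon]$. So $Z_0:=\mathcal P_\Gamma(M-L_0)$ and $S_0:=\mathcal P_\Psi(M-L_0)$ are admissible. The pair $(L^\sharp,0)$ is feasible, and every feasible pair satisfies
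$$\|L\|_*+\lambda\|S\|_1\ge\langle Y,L+S\rangle\ge\langle Y,M\rangle-\varepsilon\|Y\|_1=\|L^\sharp\|_*.$$
Equality forces $S=0$, since $\|Y\|_\infty<\lambda$. It then forces $L=L^\sharp$, since the top singular value is simple. Finally, $L^\sharp_{ab}\ge9\lambda^2n^2\varepsilon/(64\gamma^4)$. ■

## IV. Conclusions and Future Directions

With a weight of order $\sqrt{\mu r}/(np)$, point-wise tolerances yield point-wise guarantees, with optimal dependence on the row, column and total tolerances. Only the weight has changed, so the algorithm of [1] applies as it stands.

We do not claim that the powers of $\mu r$ in Theorem 2.2 are optimal. It also remains to treat observation patterns that are fixed by a network rather than sampled at random.

## Appendix: Proof of Theorems 2.1 and 2.2

Randomness enters only through Lemmas A.2 and A.3. Lemma A.4 bounds the total error, and Proposition A.5 localizes it.

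**Definition A.1 (Incoherence):** A matrix $L_0$ with compact singular value decomposition $U\Sigma V^T$ is $\mu$-incoherent if
$$\max_i\|U_i\|^2\le\frac{\mu r}n,\qquad\max_j\|V_j\|^2\le\frac{\mu r}n,\qquad\|UV^T\|_\infty\le\frac{\sqrt{\mu r}}n.$$

Necessarily $\mu r\ge1$. Put $P_U:=UU^T$, $P_V:=VV^T$ and, for any matrix $H$,
$$H_\perp:=(I-P_U)H(I-P_V),\qquad\mathcal P_TH:=H-H_\perp.$$
Since $\mu r/n=\kappa p$, incoherence and the Cauchy–Schwarz inequality give
$$\|P_U\|_\infty,\|P_V\|_\infty\le\kappa p,\qquad\|\mathcal P_T(e_ie_j^T)\|_F^2\le2\kappa p,\qquad\|\mathcal P_T(e_ie_j^T)\|_\infty\le2\kappa p.\tag{10}$$

Besides the Chernoff and Bernstein inequalities, we use two published results.

*Symmetrization and contraction* [13, Lemma 6.3 and Theorem 4.12]. Let $\chi_k$ be independent Bernoulli($q$) variables and $\sigma_k$ independent random signs. For a bounded set $\mathcal B$ of vectors and $\ell\ge1$,
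$$\Big\|\sup_{h\in\mathcal B}\Big|\sum_k(\chi_k-q)|h_k|\Big|\Big\|_{L^\ell}\le4\,\Big\|\sup_{h\in\mathcal B}\Big|\sum_k\sigma_k\chi_kh_k\Big|\Big\|_{L^\ell}.\tag{11}$$

*Norm of a random matrix* [14, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. If $G\in\mathbb R^{n\times n}$ has independent centered entries bounded by one, with variances at most $q$, then for $t\ge0$,
$$\mathbb P\big(\|G\|\ge C\sqrt{nq}+t\big)\le2ne^{-t^2/C}.\tag{12}$$

**Lemma A.2 (Sampling in $\ell_1$):** Suppose $\kappa\log n\le1$. Let $\Theta$ contain each entry independently with probability $q\le p$. Put $a:=p\sqrt{\kappa\log n}$ and $b:=\sqrt{nq}+\sqrt{\log n}$. For a numerical constant $C_1\ge1$, with probability at least $1-n^{-12}$, all matrices $H$ satisfy
$$\big|\,\|\mathcal P_\Theta H\|_1-q\|H\|_1\big|\le C_1\big(a\|H\|_1+b\|H_\perp\|_*\big).$$

*Proof:* Let $X$ be the supremum of the left side over $\mathcal B:=\{H:a\|H\|_1+b\|H_\perp\|_*\le1\}$. Let $G$ have independent random signs on $\Theta$ and zeros elsewhere. For $H\in\mathcal B$,
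$$|\langle G,H\rangle|=|\langle\mathcal P_TG,H\rangle+\langle G,H_\perp\rangle|\le\|\mathcal P_TG\|_\infty/a+\|G\|/b.$$

Take $\ell:=\lceil\log n\rceil$. By (10), each entry of $\mathcal P_TG$ is a sum of independent centered terms bounded by $2\kappa p$, with total variance at most $2\kappa p^2$. Bernstein's inequality bounds its $L^\ell$ norm by $C(p\sqrt{\kappa\ell}+\kappa p\ell)\le Ca$. The maximum over $n^2$ entries costs a factor $n^{2/\ell}\le e^2$.

By (12), the $L^\ell$ norm of $\|G\|$ is at most $Cb$. Thus (11) gives $\|X\|_{L^\ell}\le C$. Markov's inequality gives $X\le e^{12}C$ outside probability $e^{-12\ell}\le n^{-12}$. ■

**Lemma A.3 (The good event):** Put $\mathcal N(H):=\|\mathcal P_\Gamma H\|_1+\sqrt{np}\,\|H_\perp\|_*$. Under the hypotheses of Theorem 2.1 with $c_0$ small enough, the following hold with probability at least $1-n^{-10}$.

(i) Each row and column of $\Omega$ has at most $2np$ entries. The indicator matrix of $\Omega$ satisfies $\|\mathbf 1_\Omega-pJ\|\le C\sqrt{np}$.

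(ii) All matrices $H$ satisfy $p\|H\|_1\le4C_1\mathcal N(H)$ and $\|\mathcal P_\Psi H\|_1\le\mathcal N(H)/4$.

(iii) For every $\lambda$ in (2) and every $S_0'$ supported in $\Psi$, there is a matrix
$$Y_0=UV^T+W=\lambda\operatorname{sgn}(S_0')+Y_\Gamma,$$
where $W=W_\perp$, $\|W\|\le1/2$, $Y_\Gamma$ is supported in $\Gamma$, and $\|Y_\Gamma\|_\infty\le\lambda/2$.

*Proof:* We have $\log n\le c_0np$. Chernoff's bound and (12) give (i) outside probability $2n^{-12}$. Lemma A.2, applied to $\Gamma$ and to $\Psi$, gives outside probability $2n^{-12}$
$$(1-c_0-C_1\sqrt{c_0})\,p\|H\|_1\le\|\mathcal P_\Gamma H\|_1+2C_1\sqrt{np}\,\|H_\perp\|_*,$$
$$\|\mathcal P_\Psi H\|_1\le(c_0+C_1\sqrt{c_0})\,p\|H\|_1+2C_1\sqrt{c_0np}\,\|H_\perp\|_*.$$
For small $c_0$ these imply (ii).

By (2), $\|UV^T\|_\infty\le\sqrt{c_0}\,\lambda p$ and $\lambda\sqrt{np}\le1$. For small $c_0$, (ii) therefore gives, for all $H$,
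$$\langle UV^T-\lambda\operatorname{sgn}(S_0'),H\rangle\le\sqrt{c_0}\,\lambda p\|H\|_1+\lambda\|\mathcal P_\Psi H\|_1\le\tfrac\lambda2\|\mathcal P_\Gamma H\|_1+\tfrac12\|H_\perp\|_*.$$
The last expression is the support function of the compact convex set of differences $Y_\Gamma-W$, with $Y_\Gamma$ and $W$ constrained as in (iii). Hence $UV^T-\lambda\operatorname{sgn}(S_0')$ belongs to that set. ■

From now on we work on this event. Fix a minimizer $(\hat L,\hat S)$, and put $H:=\hat L-L_0$ and $K:=\hat S-S_0'$.

The matrix $\hat S$ vanishes outside $\Omega$, and $(\hat L,\hat S)$ minimizes the objective among pairs with the same $\mathcal P_\Omega(L+S)$. So there is a multiplier $Y$, supported in $\Omega$, with
$$Y\in\partial\|\hat L\|_*,\qquad Y\in\lambda\,\partial\|\hat S\|_1.$$
Put $D:=Y-Y_0$. It is supported in $\Omega$, and $\|D\|_\infty\le2\lambda$.

Monotonicity of the subdifferential of $|\cdot|$ gives $D_{ij}K_{ij}\ge0$. On $\Gamma$, the bound on $Y_\Gamma$ improves this to $D_{ij}K_{ij}\ge\frac\lambda2|K_{ij}|$. Feasibility gives $|H_{ij}+K_{ij}|\le2\epsilon_{ij}$ on $\Omega$. Combining these facts, we have for every entry
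$$D_{ij}H_{ij}+\tfrac\lambda2|(\mathcal P_\Gamma H)_{ij}|\le5\lambda\epsilon_{ij}.\tag{13}$$

We use the standard balanced factorization $\hat L=AB^T$. Here $A=\hat U\hat\Sigma^{1/2}$ and $B=\hat V\hat\Sigma^{1/2}$ come from a compact singular value decomposition of $\hat L$, with $A=B=0$ if $\hat L=0$. Then $YB=A$, $Y^TA=B$ and $\|\hat L\|_*=\frac12(\|A\|_F^2+\|B\|_F^2)$. Define
$$A_\perp:=(I-P_U)A,\qquad B_\perp:=(I-P_V)B,\qquad F:=U^TA-V^TB.$$
Then $(I-P_U)H=A_\perp B^T$ and $H_\perp=A_\perp B_\perp^T$.

**Lemma A.4 (Total error):** We have
$$\|F\|_F^2+\|A_\perp\|_F^2+\|B_\perp\|_F^2+\lambda\|\mathcal P_\Gamma H\|_1\le20\lambda\delta.\tag{14}$$
Consequently $\|H_\perp\|_*\le10\lambda\delta$ and $p\|H\|_1+\|K\|_1\le C\delta$.

*Proof:* Since $\langle Y,L_0\rangle\le\|L_0\|_*=\langle Y_0,L_0\rangle$,
$$\begin{aligned}\langle D,H\rangle&\ge\|\hat L\|_*-\langle Y_0,\hat L\rangle\\&=\tfrac12\big(\|F\|_F^2+\|A_\perp\|_F^2+\|B_\perp\|_F^2\big)-\langle W,A_\perp B_\perp^T\rangle\\&\ge\tfrac14\big(\|F\|_F^2+\|A_\perp\|_F^2+\|B_\perp\|_F^2\big).\end{aligned}$$
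Summing (13) over all entries gives (14). Hence $\|H_\perp\|_*\le\frac12(\|A_\perp\|_F^2+\|B_\perp\|_F^2)\le10\lambda\delta$ and $\mathcal N(H)\le30\delta$. Now apply Lemma A.3(ii) and $\|K\|_1\le2\delta+\|\mathcal P_\Omega H\|_1$. ■

Let $a_i$ and $b_j$ be the rows of $A_\perp$ and $B_\perp$. We measure the error carried by row $i$ and by column $j$ with
$$x_i:=p\|H_i\|_1+\frac{\|a_i\|^2+\|U_iF\|^2}{\lambda},\qquad y_j:=p\|H^j\|_1+\frac{\|b_j\|^2+\|V_jF\|^2}{\lambda}.$$
By Lemma A.4, the nonnegative vector $z:=(x,y)\in\mathbb R^{2n}$ satisfies
$$\|z\|_1\le C\delta.\tag{15}$$

**Proposition A.5 (Localization):** For all $i$ and $j$,
$$x_i\le C\Big(\delta_i+\theta\sum_{l:(i,l)\in\Omega}y_l+p\theta\delta\Big),\qquad y_j\le C\Big(\delta^j+\theta\sum_{l:(l,j)\in\Omega}x_l+p\theta\delta\Big).$$

*Proof:* Transposition exchanges $A$ with $B$ and $U$ with $V$, and changes the sign of $F$. It therefore suffices to treat rows. Fix $i$, and let $\Omega_i$ and $\Gamma_i$ be the observed and clean columns of that row. Put
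$$w:=\delta_i+\theta\sum_{j\in\Omega_i}y_j.$$

We first bound $\langle D_i,H_i\rangle$ from below. Let $Q:=B-VU^TA=B_\perp-VF$, so that $\|Q_j\|^2\le2\lambda y_j$. Since $YB=A$ and $Y_0V=U$,
$$DB=A-Y_0Q-UU^TA=A_\perp-Y_0Q.\tag{16}$$
The singular values of $L_0$ do not appear in this identity, which is why we need no assumption on them.

Row $i$ of $Y_0$ is supported in $\Omega_i$ and has squared norm at most $2np\lambda^2=2\theta$. Hence
$$\|(Y_0Q)_i\|^2\le2\theta\sum_{j\in\Omega_i}\|Q_j\|^2\le4\lambda w.$$
Together with (16) and $(I-P_U)H=A_\perp B^T$, this gives
$$\big\langle D_i,((I-P_U)H)_i\big\rangle=\big\langle a_i,\,a_i-(Y_0Q)_i\big\rangle\ge\tfrac12\|a_i\|^2-2\lambda w.$$

By (10), $|(P_UH)_{ij}|\le\kappa p\|H^j\|_1\le\kappa y_j$. Since $\kappa\le\theta$,
$$\sum_{j\in\Omega_i}|(P_UH)_{ij}|\le w.\tag{17}$$
Therefore $\langle D_i,H_i\rangle\ge\frac12\|a_i\|^2-4\lambda w$. Summing (13) along row $i$ now yields
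$$\|a_i\|^2+\lambda\sum_{j\in\Gamma_i}|H_{ij}|\le18\lambda w.\tag{18}$$

Next we pass from the clean entries to the whole row. Write $H=N+H_\perp+P_UH$, with $N:=(I-P_U)HP_V$. Since $(H_\perp)_{ij}=\langle a_i,b_j\rangle$, (18) gives
$$\sum_{j\in\Omega_i}|(H_\perp)_{ij}|\le\|a_i\|\Big(2np\,\lambda\sum_{j\in\Omega_i}y_j\Big)^{1/2}\le6w.$$
With (17) and (18), we obtain $\sum_{j\in\Gamma_i}|N_{ij}|\le25w$.

Let $N'$ be the matrix with row $i$ equal to $N_i$ and all other rows zero. Then $N'=N'P_V$, so $N'_\perp=0$. Lemma A.3(ii), applied to $N'$, gives
$$p\|N_i\|_1\le100\,C_1w.$$

The remaining contributions to $x_i$ are bounded using (10), (18) and Lemma A.4:
$$\begin{aligned}p\|(H_\perp)_i\|_1&\le p\sqrt n\,\|a_i\|\,\|B_\perp\|_F\le\sqrt{360\,w\,p\theta\delta}\le C(w+p\theta\delta),\\p\|(P_UH)_i\|_1&\le\kappa p^2\|H\|_1\le Cp\theta\delta,\\\big(\|a_i\|^2+\|U_iF\|^2\big)/\lambda&\le18w+20\,p\theta\delta.\end{aligned}$$
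Adding these four bounds gives $x_i\le C(w+p\theta\delta)$. ■

*Proof of Theorem 2.1:* Use the decomposition $H=HP_V+P_UH-P_UHP_V+H_\perp$. By (10), Lemma A.4 and $|\langle a_i,b_j\rangle|\le\frac\lambda2(x_i+y_j)$,
$$|H_{ij}|\le(\kappa+\lambda)(x_i+y_j)+C\kappa^2p\,\delta.\tag{19}$$
Also $\|H_iV\|\le\sqrt{\kappa p}\,\|H_i\|_1\le\sqrt{\kappa/p}\,x_i$, and likewise for columns. Hence
$$\|H\|_F\le\|HP_V\|_F+\|P_UH\|_F+\|H_\perp\|_*\le2\sqrt{\kappa/p}\,\|z\|+10\lambda\delta.\tag{20}$$

Proposition A.5 and (15) give $x_i\le C(\delta_i+\theta\delta)$ and $y_j\le C(\delta^j+\theta\delta)$. This proves (4). With (19) and $\kappa\le\theta$, it proves (3).

The bound (5) follows from Lemma A.4, (15) and (20), because $\lambda\le1/\sqrt{np}\le\sqrt{\kappa/p}$. Finally, (6) follows from (3), because $\lambda_*\le\kappa/\sqrt{c_0}$. ■

*Proof of Theorem 2.2:* Now $\theta=\kappa/c_0$ and $\lambda\le C\kappa$. Let $d\in\mathbb R^{2n}$ list all the $\delta_i$ and $\delta^j$. Lemma A.3(i) gives
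$$\|d\|_\infty\le2np\|\epsilon\|_\infty,\quad\delta\le2n^2p\|\epsilon\|_\infty,\quad\|d\|\le2\sqrt{np}\,\|\epsilon\|_F,\quad\delta\le n\sqrt{2p}\,\|\epsilon\|_F.\tag{21}$$
The first bound in (7) follows from (6) and (21).

Let $\mathcal A$ be the $2n\times2n$ adjacency matrix of the bipartite graph $\Omega$. Proposition A.5 reads
$$z\preceq C\big(d+\kappa\mathcal Az+\kappa p\delta\,\mathbf 1\big).\tag{22}$$
Taking the inner product with $z$ and using (15), we get
$$\|z\|^2\le C\big(\|d\|\,\|z\|+\kappa\,z^T\mathcal Az+\kappa p\delta^2\big).$$
Since $z^T\mathcal Az\le\|z\|_1^2$, it follows that $\|z\|\le C(\|d\|+\sqrt\kappa\,\delta)$. With (20) and (21), this proves the second bound in (7).

Lemma A.3(i) also gives $z^T\mathcal Az\le p\|z\|_1^2+C\sqrt{np}\,\|z\|^2$. Since $\kappa\sqrt{np}=\mu r/\sqrt{np}$, the last term can be absorbed on the left when $np\ge C(\mu r)^2$. In that case $\|z\|\le C(\|d\|+\sqrt{\kappa p}\,\delta)$, and (20) and (21) give (8).

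For (9), put $\eta:=np\|\epsilon\|_\infty$ and $\mathsf P:=\mathcal A/(np)$. By (21) and (22), $z\preceq C\mu r(\eta\mathbf 1+\mathsf Pz)$. The matrix $\mathsf P$ is nonnegative, with row and column sums at most two. Iterating $k$ times therefore gives
$$z\preceq(C\mu r)^k\big(\eta\mathbf 1+\mathsf P^kz\big).$$

Write $\mathsf P=\mathsf P_0+\mathsf R$, where $\mathsf P_0$ has off-diagonal blocks $J/n$ and zero diagonal blocks. Then $\|\mathsf R\|\le C/\sqrt{np}$, and the absolute row sums of $\mathsf R$ are at most three. The identity
$$\mathsf P^k=\mathsf R^k+\sum_{l=0}^{k-1}\mathsf R^l\,\mathsf P_0\,\mathsf P^{k-1-l},$$
together with $(np)^{k/2}\ge n$, (15) and (21), shows that
$$\|\mathsf P^kz\|_\infty\le\Big[\big(C/\sqrt{np}\big)^k+3^k/n\Big]\|z\|_1\le C^k\eta.$$
Thus $\|z\|_\infty\le(C\mu r)^k\eta$. Substituting into (19), and using $\kappa\eta=\mu r\|\epsilon\|_\infty$ and $\kappa^2p\delta\le2(\mu r)^2\|\epsilon\|_\infty$, proves (9). ■
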